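# The Sharp Worst-Case Communication Radius of Convolutional Sparse Coding: Dimension Three Is Critical

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Convolutional sparse coding describes a signal, an image or a volume by a few translated copies of small patterns. To process long signals, Moreau, Oudre and Vayatis introduced DICOD, in which each core owns one segment and talks only to its neighbors ([1, 2]). It was later extended to multidimensional data ([3]). These algorithms rest on the premise that distant parts of the problem interact weakly. We ask when this premise holds and at what distance: how far must a core see for the assembled code to have a cost within a factor $1+\epsilon$ of the optimum?

Earlier answers need extra structure. The local theory of convolutional models assumes an incoherent dictionary and a locally sparse code ([4]). Decay of sensitivity is known under strong convexity ([5]), or under uniform second-order and constraint qualification conditions ([6]). Such conditions can fail, or give poor constants, when the shifts of a pattern are nearly collinear. Local approximation schemes exist for packing and covering programs ([7]) and for max-min programs on grids of any dimension ([8]). They rely on nonnegative coefficients, whereas large activations of signed patterns can cancel each other.

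We determine the worst-case radius with no assumption on coherence, conditioning or sparsity. Take patterns of side $S$ and norm at most one, and a penalty $\lambda$. Suppose that the signal has norm at most $\kappa\lambda$ on every patch of side $S$. For large $\kappa$ and small $\epsilon$, the radius that is necessary and sufficient, over all dictionaries and signal sizes, is:

| Dimension | Radius |
|---|---|
| $d=1$ (time signals) | $\Theta(S\kappa/\sqrt\epsilon)$ |
| $d=2$ (images) | $\Theta(S\kappa^2/\sqrt\epsilon)$ |
| $d=3$ (videos, volumes) | $S\exp(\Theta(\kappa^{2/3}))/\sqrt\epsilon$ |
| $d\ge4$ | unbounded |

Up to dimension three, one exchange of overlapping margins is therefore enough. Their width does not depend on the size of the signal or on the numbers of patterns and channels. From dimension four on, a constant relative accuracy can require information to cross a quarter of the domain.

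The lower bounds apply to all algorithms. They hold for one fixed dictionary if some entries of the signal may be missing. They hold for fully observed signals if the numbers of patterns and channels may grow with the instance. We do not settle whether one fixed dictionary can force an unbounded radius on fully observed signals.

## 2 Distributed Coding on Overlapping Windows

### 2.1 Convolutional sparse coding and local algorithms

Let $\Omega\subset\mathbb Z^d$ be a finite box and $x:\Omega\to\mathbb R^P$ a signal. The dictionary consists of $K$ patterns $\boldsymbol D_k:\{0,\dots,S-1\}^d\to\mathbb R^P$, with $S\ge2$. There is an activation $z_k[t]$ for each position $t$ at which the patterns fit in $\Omega$. The cost is

$$E(z)=\tfrac12\|\Pi(x-z*\boldsymbol D)\|_2^2+\lambda\|z\|_1,\qquad E^*=\min_z E(z), \tag{1}$$

where $\lambda>0$ and the mask $\Pi$ sets the missing (position, channel) entries to zero, as in [9]. The problem of [1] has $d=1$ and $\Pi=\mathrm{Id}$.

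Distances on $\mathbb Z^d$ use the sup norm $|\cdot|$ unless stated otherwise, and $B(u,L)$ is the closed ball. We write $u\sim w$ if $|u-w|\le1$. The positive constants $c,C$, with or without indices, depend only on $d$.

An algorithm has **radius** $R$ if each output $\hat z_k[t]$ depends on $x$ only through the samples within distance $R$ of $t$. It may know $\Omega,\boldsymbol D,\Pi$ and all parameters, use shared random bits, and compute without limit. For instance, $q$ iterations of a fixed-step proximal gradient method have radius $O(qS)$. Likewise, $q$ rounds of messages between adjacent chunks of side $L_p\ge S$ have radius $O(qL_p)$.

**Block form.** Dividing $x$ and $z$ by $\lambda$ reduces (1) to $\lambda=1$. Group the samples into blocks $Su+\{0,\dots,S-1\}^d$, for $u\in\mathbb Z^d$. Let $x_u$ be the observed part of the signal in block $u$, extended by zero outside $\Omega$. Each index $j=(k,t)$ gives a shifted and masked pattern $a_j$, called an atom. It is supported in the blocks $p(j)+\{0,1\}^d$, where $p(j)=\lfloor t/S\rfloor$ is its anchor. Put

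$$Az=\sum_j z_ja_j,\qquad m_w(z)=\sum_{p(j)=w}|z_j|,\qquad Y_{uw}(z)=\sum_{p(j)=w}z_j(a_j)_u .$$

Then $(Az)_u=\sum_wY_{uw}(z)$, and only the mutually adjacent anchors $w\in u-\{0,1\}^d$ contribute. If the patterns have norm at most one, then $\|Y_{uw}(z)\|\le m_w(z)$. For a function $\chi$ on $\mathbb Z^d$, we write $(\chi z)_j=\chi_{p(j)}z_j$.

A code $z^*$ with residual $r=x-Az^*$ is optimal if and only if

$$|\langle a_j,r\rangle|\le1\quad\text{and}\quad z_j^*\langle a_j,r\rangle=|z_j^*|\qquad\text{for all }j. \tag{2}$$

Let $g_j(s)=|s|-s\langle a_j,r\rangle$, which is convex and nonnegative. Expanding the square and using (2) gives, for every $z$,

$$E(z)-E^*=\tfrac12\|A(z-z^*)\|^2+\sum_jg_j(z_j). \tag{3}$$

The local cost $e_u=m_u(z^*)+\frac12\|r_u\|^2$ satisfies $\sum_ue_u=E^*$.

### 2.2 Overlapping windows with adaptive blending

The algorithm averages solutions computed on overlapping windows, as in [7, 8]. Averaging can destroy a cancellation between large activations, so our weights vary only where the activations are small. Cutoffs adapted to the solution also appear in degenerate elliptic equations ([10]).

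Let $d\le3$ and $\kappa\ge1$. With the constant $C_0$ of Proposition 1 below, set

$$G(n)=\sum_{k=1}^nk^{-d/3},\qquad \ell_0=\min\{n:G(n)\ge C_0\kappa^{2/3}\},\qquad \theta=16\cdot52^d\,\kappa^2\ell_0^{\,d-1}. \tag{4}$$

The series defining $G$ diverges exactly when $d\le3$.

Fix an integer $L\ge\ell_0$. Given $\mu:\mathbb Z^d\to[0,\infty)$, call $u$ *heavy* if $\mu_u>\theta$. Give a step $u\sim w$ length $0$ if one of its ends is heavy, and length $1$ otherwise. Let $\delta_\mu(u,Q)$ be the least length of a path from $u$ to a set $Q$, and define

$$\mathrm{Cut}(\mu,Q)_u=\big(1-4\delta_\mu(u,Q)/L\big)_+ .$$

**Algorithm 1** Overlapping windows with adaptive blending

**Require:** $\boldsymbol D,x,\Pi$, and parameters $\kappa\ge1$ and $L\ge\ell_0$

**for all** centers $b\in L\mathbb Z^d$ in parallel **do**

1. $z^b\leftarrow$ the minimizer of least Euclidean norm of the cost, with all blocks outside $B(b,3L+1)$ masked
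2. Collect $\mu\leftarrow\sum_{b'}m(z^{b'})$ on $B(b,2L)$ from the neighboring windows
3. $\psi^b\leftarrow\mathrm{Cut}(\mu,B(b,L))$

**end for**

**Return** $\hat z=\sum_b\chi^bz^b$, where $\chi^b=\psi^b/\sum_{b'}\psi^{b'}$

## 3 Properties of the Algorithm

### 3.1 Accuracy Analysis

Define $\Lambda_1(\kappa)=\kappa$, $\Lambda_2(\kappa)=\kappa^2$ and $\Lambda_3(\kappa)=\exp(\kappa^{2/3})$.

**Theorem 1.** *Let $d\le3$, $\kappa\ge1$ and $0<\epsilon\le1$. Suppose that:*

**H 1.** *$\|\boldsymbol D_k\|_2\le1$ for all $k$.*

**H 2.** *The restriction of $\Pi x$ to any cube of side $S$ has Euclidean norm at most $\kappa\lambda$.*

*Then Algorithm 1, with $L$ depending only on $d,\kappa,\epsilon$, returns $\hat z$ with $E(\hat z)\le(1+\epsilon)E^*$. Its radius is at most $CS\Lambda_d(C\kappa)/\sqrt\epsilon$.*

**H** 1 is the usual normalization, and **H** 2 measures the amplitude of the signal in units of the penalty. The patterns may be repeated or linearly dependent, and the minimizer need not be unique.

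The main step shows that a minimizer cannot concentrate the energy of a large region in a small one.

**Proposition 1.** *There is $C_0$ such that, for $d\le3$ and under H 1 and H 2, every minimizer and every finite nonempty $Q\subset\mathbb Z^d$ satisfy*

$$\sum_{u\in Q}e_u\le2\kappa^2\,\#\{w:\operatorname{dist}(w,Q)<\ell_0\}.$$

The following picture explains the role of the dimension. The energy passed between adjacent blocks is a residual times an activation, so it is at most of order $e^{3/2}$. Carrying a flux $J$ thus costs at least of order $J^{2/3}$ per block. This is a branched transport cost, and $2/3$ equals the critical exponent $1-1/d$ of that theory ([11, 12]) when $d=3$.

The proof uses an exponential weight in the manner of Agmon ([13]), built from the minimizer itself. A charging argument along geodesics then bounds the total mass of this weight.

*Proof.* **Step 1: energy balance.** Let $\chi\ge0$ be summable. By (2),

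$$\sum_w\chi_wm_w(z^*)=\sum_u\chi_u\langle r_u,x_u-r_u\rangle+\sum_{u,w}(\chi_w-\chi_u)\langle r_u,Y_{uw}(z^*)\rangle .$$

Since $\langle r_u,x_u-r_u\rangle\le\frac12\kappa^2-\frac12\|r_u\|^2$, this gives

$$\sum_u\chi_ue_u\le\frac{\kappa^2}2\sum_u\chi_u+\sum_w\sum_{u\sim w}|\chi_w-\chi_u|\sqrt{2e_u}\,e_w . \tag{5}$$

**Step 2: choice of the weight.** Give block $u$ the speed

$$s_u=20\cdot3^d\Big(1+\max_{w\sim u}e_w\Big)^{1/2}.$$

Let $\rho_w$ be the minimum of $\sum_{i<n}1/s_{u_i}$ over the paths $u_0\sim\dots\sim u_n=w$ with $u_0\in Q$. Take $\chi=8^{-\rho}$. The speeds are bounded because $e$ has finite support, so the minimum is attained and $\chi$ is summable. Also $\chi\le1$, with equality on $Q$.

For $u\sim w$ we have $|\rho_u-\rho_w|\le(20\cdot3^d\sqrt{1+e_u})^{-1}\le1$, and hence $|\chi_u-\chi_w|\le7\chi_w|\rho_u-\rho_w|$. As $7\sqrt2<10$, the last term of (5) is at most $\frac12\sum\chi e$. Therefore

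$$\sum\chi e\le\kappa^2\sum\chi\qquad\text{and}\qquad\sum\chi s^2\le C\kappa^2\sum\chi . \tag{6}$$

The second bound follows from the first, since $\kappa\ge1$ and $\chi_u\le8\chi_w$ for $u\sim w$.

**Step 3: charging.** Put $\gamma=d/3$ and $\omega=\kappa^{2/3}$. Let $F(u,u)=0$, and for $u\ne w$ let

$$F(u,w)=|u-w|^{-\gamma}\sum_{i\ge0}8^{-i}\,\mathbf 1\{s_u\ge\omega2^{-i}|u-w|^\gamma\}.$$

At most $Ck^{d-1}$ points lie at distance $k$ from $u$, and $d-1-\gamma=2\gamma-1$. So

$$\sum_wF(u,w)\le C\sum_{i\ge0}8^{-i}\sum_{k\ge1:\;k^\gamma\le2^is_u/\omega}k^{2\gamma-1}\le C\sum_{i\ge0}8^{-i}4^i\frac{s_u^2}{\omega^2}\le C\frac{s_u^2}{\omega^2}. \tag{7}$$

Now fix $w$ and list a minimizing path backwards, as $w=w_0,w_1,\dots,w_n\in Q$. Its vertices are distinct and $n\ge\operatorname{dist}(w,Q)$. Let $\tau_k=\rho_w-\rho_{w_k}$, so that

$$\tau_k-\tau_{k-1}=1/s_{w_k}\le1,\qquad \chi_{w_k}=8^{\tau_k}\chi_w .$$

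Put $i_k=\lfloor\tau_k\rfloor$. Call $k\in\{1,\dots,n\}$ *fast* if $s_{w_k}\ge\omega2^{-i_k}k^\gamma$, and *slow* otherwise.

If $k$ is fast, the term $i=i_k$ is present in $F(w_k,w)$, because $1\le|w_k-w|\le k$. Hence $\chi_{w_k}F(w_k,w)\ge\chi_wk^{-\gamma}$.

If $k$ is slow, then $k^{-\gamma}<\omega2^{-i_k}(\tau_k-\tau_{k-1})$. The increments with a given value of $i_k$ add up to at most $2$. The sum of $k^{-\gamma}$ over the slow indices is thus at most $4\omega$. Together,

$$\sum_u\chi_uF(u,w)\ge\chi_w\big(G(\operatorname{dist}(w,Q))-4\omega\big). \tag{8}$$

**Step 4: conclusion.** Sum (8) over $w$, then use (7) and (6):

$$\sum_w\chi_w\,G(\operatorname{dist}(w,Q))\le\Big(4\omega+\frac{C\kappa^2}{\omega^2}\Big)\sum\chi=\frac{C_0}2\,\kappa^{2/3}\sum\chi .$$

The last equality defines $C_0$. By (4) and Markov's inequality, the points at distance at least $\ell_0$ from $Q$ carry at most half of $\sum\chi$. Since $\chi\le1$, we get $\sum\chi\le2\,\#\{w:\operatorname{dist}(w,Q)<\ell_0\}$. The first bound in (6) and $\chi=1$ on $Q$ finish the proof. ∎

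The window problems also satisfy H 1 and H 2. By Proposition 1, each of $m(z^*)$ and $m(z^b)$ therefore has mass at most $2\kappa^2(4\ell_0)^d$ in every ball of radius $\ell_0$.

Call a nonnegative function *admissible* if it has mass at most $\theta\ell_0/8$ in every such ball. The anchors used by $z^b$ lie in $B(b,3L+2)$, so at most $13^d$ windows contribute to one ball. Hence $\mu=\sum_bm(z^b)$ is admissible, and so is each $m(z^b)+m(z^*)$.

**Lemma 1.** *Let $\nu$ be admissible and $\psi=\mathrm{Cut}(\nu,Q)$.*

*(i) $\psi=1$ on $Q$, and $\psi=0$ at distance at least $L$ from $Q$. The function $\psi$ is determined by the values of $\nu$ within distance $L$ of $Q$.*

*(ii) If $u\sim w$, then $|\psi_u-\psi_w|\le4/L$. If moreover $u$ or $w$ is heavy, then $\psi_u=\psi_w$.*

*Proof.* A self-avoiding path of $\ell_0$ steps stays in a ball of radius $\ell_0$. It visits at most $\ell_0/8$ heavy points, so its length is at least $3\ell_0/4$. A self-avoiding path of $n\ge L$ steps thus has length at least $\frac34\ell_0\lfloor n/\ell_0\rfloor\ge L/4$. Only paths of fewer than $L$ steps matter for $\psi$, which gives (i). Part (ii) is the triangle inequality for $\delta_\nu$. ∎

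*Proof of Theorem 1.* Fix a global minimizer $z^*$ and let $E_b=\sum_{u\in B(b,3L+2)}e_u$. Restricting $z^*$ to the anchors in $B(b,3L+2)$ gives a competitor of cost at most $E_b$ in window $b$. Thus

$$\|z^b\|_1\le E_b,\qquad\sum_bE_b\le CE^*. \tag{9}$$

**Error of one window.** Let $y^b=z^b-z^*$, $\nu=m(z^b)+m(z^*)$ and $\psi=\mathrm{Cut}(\nu,B(b,2L))$. An atom anchored in $B(b,3L)$ lies entirely in the window, so (2) holds at its index for both $z^*$ and $z^b$. With $r^b=x-Az^b$, we have $Ay^b=r-r^b$ and

$$y^b_j\langle a_j,Ay^b\rangle=\big(z^b_j\langle a_j,r\rangle-|z^b_j|\big)+\big(z^*_j\langle a_j,r^b\rangle-|z^*_j|\big)\le-g_j(z_j^b).$$

Multiplying by $\psi_{p(j)}^2$ and summing gives

$$\sum_j\psi_{p(j)}^2\,g_j(z^b_j)+\langle A(\psi^2y^b),Ay^b\rangle\le0 .$$

Symmetrizing in the two anchors yields a discrete form of the IMS localization formula ([14]):

$$\langle A(\psi^2y^b),Ay^b\rangle=\|A(\psi y^b)\|^2+\frac12\sum_{u,w,w'}(\psi_w-\psi_{w'})^2\langle Y_{uw}(y^b),Y_{uw'}(y^b)\rangle .$$

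By Lemma 1, a nonzero term of the last sum has $w\sim w'$, both in $B(b,3L)$ and neither heavy for $\nu$. Its absolute value is at most $16L^{-2}\theta\nu_w$. By (9), the whole sum is at most $C\theta L^{-2}E_b$ in absolute value. As $\psi=1$ on $B(b,2L)$, we obtain

$$\sum_{p(j)\in B(b,2L)}g_j(z_j^b)+\sum_{u\in B(b,2L-1)}\|(Ay^b)_u\|^2\le C\theta L^{-2}E_b . \tag{10}$$

**Error of the blending.** The functions $\chi^b$ sum to one, and $\chi^b$ is supported in $B(b,2L-1)$. Their common denominator is at least $1$ and has at most $4^d$ nonzero terms at each point. So $|\chi^b_u-\chi^b_w|\le C/L$ for $u\sim w$, and this difference vanishes if $w$ is heavy for $\mu$. Write

$$(A(\hat z-z^*))_u=\sum_b\chi^b_u(Ay^b)_u+\sum_{w\sim u}\sum_b(\chi^b_w-\chi^b_u)Y_{uw}(z^b).$$

The squared norm of the first term is at most $\sum_b\chi_u^b\|(Ay^b)_u\|^2$. That of the second is at most $C\theta L^{-2}\sum_{w\sim u}\mu_w$. By convexity, $g_j(\hat z_j)\le\sum_b\chi^b_{p(j)}g_j(z^b_j)$. Inserting these bounds in (3) and using (9) and (10),

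$$E(\hat z)-E^*\le C_1\theta L^{-2}E^* .$$

We take $L=\lceil\max(\ell_0,\sqrt{C_1\theta/\epsilon})\rceil$.

**Radius.** The output at anchor $u$ uses $z^b$ and $\psi^b$ for $|b-u|<2L$. Each $\psi^b$ uses $\mu$ on $B(b,2L)$. Each $\mu_w$ uses the signal within $6L+3$ blocks of $w$. The radius is therefore at most $(10L+4)S$ samples.

Finally, $G(n)\ge n^{1-d/3}$ for $d\le2$, and $G(n)\ge\log n$ for $d=3$. In all three cases (4) gives $\max(\ell_0,\sqrt\theta)\le C\Lambda_d(C\kappa)$. ∎

### 3.2 Computational Complexity Analysis

A core that has received a margin of $(10L+4)S$ samples around its chunk can compute its part of $\hat z$ alone. One exchange is thus enough, with no locks and no later synchronization. Proposition 1 also bounds the work of a standard solver.

**Corollary 1.** *Let $d\le3$ and assume H 1 and H 2. Every minimizer of (1) satisfies $\|z^*\|_\infty\le2\lambda\kappa^2(2\ell_0)^d$. The iterates of FISTA, started at $0$ with step $1/(KS^d)$, satisfy*

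$$E(z^{(q)})\le\Big(1+\frac{4KS^d\kappa^2(2\ell_0)^d}{(q+1)^2}\Big)E^* .$$

*Proof.* The first claim is Proposition 1 for a single block. Young's convolution inequality gives $\|A\|^2\le KS^d$. The FISTA bound ([15], Theorem 4.4) is then $E(z^{(q)})-E^*\le2KS^d\|z^*\|_2^2/(q+1)^2$. Conclude with $\|z^*\|_2^2\le\|z^*\|_\infty\|z^*\|_1$ and $\lambda\|z^*\|_1\le E^*$. ∎

For fixed $K,P,S,\kappa,\epsilon$ and $d\le3$, a $(1+\epsilon)$-approximation therefore takes work linear in $|\Omega|$ and a number of parallel steps independent of $|\Omega|$.

## 4 Worst-Case Signals

For given $\Omega,\boldsymbol D,\Pi,\lambda,\kappa$, call an algorithm *$\epsilon$-accurate* if $\mathbb E[E(\hat z)]\le(1+\epsilon)E^*$ for every signal satisfying H 2.

**Theorem 2.** *For all $d\ge1$ and $S\ge2$, there are $\lambda>0$ and a dictionary satisfying H 1, with $K=d+1$ and $P=9^{d+1}$, such that the following holds for $\kappa\ge C$ and $0<\epsilon\le c$.*

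*(a) If $d\le3$, there are a domain and a mask on which every $\epsilon$-accurate algorithm has radius at least $cS\Lambda_d(c\kappa)/\sqrt\epsilon$.*

*(b) If $d\ge4$, there are arbitrarily large cubes $\Omega$, with masks, on which every $\epsilon$-accurate algorithm has radius at least a quarter of the side of $\Omega$.*

*Both statements also hold with $\Pi=\mathrm{Id}$ if the dictionary, including $K$ and $P$, may depend on the instance.*

We first build a sparse coding problem on a graph, and then write it in the form (1).

**Networks.** Consider a graph whose vertices have weights $H_v\ge1$, where the ratio of adjacent weights is $\frac12$, $1$ or $2$. Orient the edges. To an edge $vv'$ attach the number $h_{vv'}=\min(H_v,H_{v'})$, the length $1/h_{vv'}$, and the atom

$$a_{vv'}=h_{vv'}\big(\mathbf 1_v/H_v-\mathbf 1_{v'}/H_{v'}\big).$$

The signal has one entry per vertex, and $\lambda=1$. Introduce the potentials $\phi_v=r_v/H_v$ and the flows $f_{vv'}=h_{vv'}z_{vv'}$. The equation $r=x-Az$ and the optimality conditions (2) become:

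- **(N1)** The net flow out of $v$ equals its *injection* $H_vx_v-H_v^2\phi_v$.
- **(N2)** $|\phi_v-\phi_{v'}|\le1/h_{vv'}$ on every edge, and $\phi_v-\phi_{v'}=\operatorname{sign}(f_{vv'})/h_{vv'}$ if $f_{vv'}\ne0$.

The next lemma gives a large cube a small diameter while keeping its mean squared weight bounded. Its nested grids follow the multiscale networks of branched transport ([11]).

**Lemma 2.** *Let $N\ge1$, $\ell=8^N$ and $\sigma_N=\sum_{n=0}^N2^{n(3-d)}$. The grid graph on $\{0,\dots,\ell-1\}^d$ has weights as above such that, with $W=\sum_uH_u^2$ and $h=H_0$:*

*(i) $\ell h^2\le W\le C\ell^d$;*

*(ii) every vertex is joined to $0$ by a path of length at most $16d\,\sigma_N^{3/2}$, and $\ell/h\le2\sigma_N^{3/2}$.*

*Proof.* Let $\Gamma_n$ be the set of vertices with at least $d-1$ coordinates divisible by $8^n$. Let $\zeta$ be the power of two in $(\frac12\sigma_N^{-1/2},\sigma_N^{-1/2}]$. With $\operatorname{dist}_1$ the $\ell_1$ distance, set

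$$H_u=\max\Big(1,\ \max_{0\le n\le N}\zeta\,2^{\,dn-\operatorname{dist}_1(u,\Gamma_n)}\Big).$$

The function $\log_2H$ is integer valued and changes by at most one along an edge. We have $|\Gamma_n|\le d\ell^d8^{-n(d-1)}$ and $\sum_u4^{-\operatorname{dist}_1(u,\Gamma_n)}\le2^d|\Gamma_n|$. Hence

$$W\le\ell^d\big(1+d2^d\zeta^2\sigma_N\big)\le C\ell^d .$$

The $\ell$ vertices of the first coordinate axis all have weight $h=\max(1,\zeta2^{dN})$. This gives $\ell h^2\le W$ and $\ell/h\le2^{N(3-d)}/\zeta\le2\sigma_N^{3/2}$.

From a vertex in $8^n\mathbb Z^d$, round the coordinates down to multiples of $8^{n+1}$, one after the other. This path stays in $\Gamma_n$ and has at most $d8^{n+1}$ edges, each of length at most $2^{-dn}/\zeta$. Doing so for $n=0,\dots,N-1$ leads to $0$, with total length at most $8d\sigma_N/\zeta\le16d\,\sigma_N^{3/2}$. ∎

*Proof of Theorem 2.* Let $\xi>0$ be an amplitude, chosen proportional to $\kappa$ in Step 4. Call the weighted cube of Lemma 2 a *cell*, and its vertex $0$ the *corner*. Put

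$$U=\sum_uH_u\ge\ell^d,\qquad\eta=\xi U/100,\qquad\Delta=\eta/W\ge c\xi .$$

We assume that

$$\sigma_N^{3/2}\le c_1\xi, \tag{11}$$

with $c_1$ so small that $\ell/h$ and all the path lengths in Lemma 2(ii) are at most $\Delta$.

**Step 1: response of a cell.** Give a cell the constant signal $s$ and fix the potential $p$ at its corner. Let $\phi$ minimize $\frac12\sum_u(s-H_u\phi_u)^2$ subject to $\phi_0=p$ and the inequalities in (N2). The constraints are linear, so Lagrange multipliers exist. They form a flow satisfying (N2) on all edges and (N1) at all vertices other than the corner. Condition (N1) also holds at the corner if the flow leaving the cell there equals the total injection

$$J(s,p)=sU-\sum_uH_u^2\phi_u .$$

The vector $\phi-p$ is a weighted Euclidean projection of $(s/H_u-p)_u$ onto a fixed polyhedron, so $J$ is continuous. Moreover $|\phi_u-p|\le\Delta$ for all $u$.

**Step 2: a chain of cells.** Let $M\ge4$ be even. Place cells $0,\dots,2M$ side by side, with corners $o_i=(i\ell,0,\dots,0)$ and no grid edge between different cells. Join $o_i$ to $o_{i+1}$ by a segment of $\ell$ new edges along the first axis. Its $\ell-1$ interior vertices are new, with weight $h$ and signal $0$. These segments form the *trunk*.

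The signal is $\xi/2$ on cell $0$ and $(-1)^i\xi$ on cell $i$ for $0<i<2M$. Its value on the last cell is chosen below.

For $p\in[-3\Delta,\Delta]$, give the odd corners the potential $p$ and the even corners the potential $p+\ell/h$. Interpolate linearly on the trunk, and use Step 1 inside the cells. All potentials lie in $[p-\Delta,p+2\Delta]\subset[-4\Delta,4\Delta]$. Hence a cell with signal $s$ injects $sU$ up to an error of $4\eta$. Since $\ell h^2\le W$, any set of interior vertices of one segment injects at most $4\eta$ in absolute value.

For $1\le k<M$, the $k$-th *period* consists of cells $2k-1$ and $2k$, together with the interior vertices of the two segments between $o_{2k-2}$ and $o_{2k}$. The signals of its two cells cancel, so it injects $I(p)=-\sum_vH_v^2\phi_v$. This quantity is continuous in $p$ and does not depend on $k$.

At $p=\Delta$ all potentials are nonnegative, so $I(\Delta)\le0$. At $p=-3\Delta$ they are all at most $-\Delta$, so $I(-3\Delta)\ge2\eta$. We can therefore choose $p$ and $p'$ with

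$$I(p)=0,\qquad I(p')=\eta/M .$$

For either choice, let the rightward flow on a trunk edge be the total injection on its left. For $0\le k<M$, the estimates above show that this flow lies

- in $[42\eta,59\eta]$ between $o_{2k}$ and $o_{2k+1}$;
- in $[-66\eta,-33\eta]$ between $o_{2k+1}$ and $o_{2k+2}$.

The potential falls by $1/h$ per edge on segments of the first kind and rises by $1/h$ per edge on the others. So (N2) holds on the trunk.

It remains to balance the last corner, which requires the last cell to inject a given amount in $[33\eta,66\eta]$. That cell injects at most $4\eta$ with signal $0$, and at least $96\eta$ with signal $\xi$. By continuity, some value in $[0,\xi]$ works.

We have obtained two signals $x,x'$, bounded by $\xi$ and equal outside the last cell, together with their optimal residuals $r,r'$.

**Step 3: indistinguishability.** On each period,

$$\sum_vH_v(r_v-r'_v)=I(p')-I(p)=\eta/M,\qquad\sum_vH_v^2\le4W .$$

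Let $V$ be the union of the first $M/2$ periods. The Cauchy–Schwarz inequality on each period gives

$$\sum_{v\in V}(r_v-r'_v)^2\ge\frac{\eta^2}{8WM}.$$

Orient all edges in the increasing direction, and locate each activation at the tail of its edge. The activations that affect $V$ are at distance more than $(M-1)\ell$ from the last cell. With the same random bits, an algorithm of radius at most $(M-1)\ell$ thus produces the same residual on $V$ for $x$ and for $x'$. By (3), its two excess costs add up to at least

$$\frac14\sum_{v\in V}(r_v-r'_v)^2\ge\frac{\eta^2}{32WM}\ge\frac{c\,\xi^2\ell^d}{M}.$$

Both optimal costs are at most $\frac12(2M+1)\xi^2\ell^d$, as the zero code shows. Taking expectations, we conclude that

$$\text{if }\epsilon\le c_2/M^2,\text{ every }\epsilon\text{-accurate algorithm has radius greater than }(M-1)\ell . \tag{12}$$

**Step 4: convolutional form.** Multiply all positions by $S-1$, and take $\Omega=\{0,\dots,(2M+1)\ell(S-1)\}^d$. A cell edge in the $k$-th coordinate direction $\mathbf e_k$ has type $k$. A trunk edge has type $d+1$, and we set $\mathbf e_{d+1}=\mathbf e_1$. At most one edge of each type starts at a given position.

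The *profile* of a vertex $v$ is the list $(\alpha_k,\beta_k)_{k\le d+1}\in\{0,\frac12,1\}^{2d+2}$. Here $\alpha_k$ is the entry at $v$ of the atom of its outgoing edge of type $k$, and $-\beta_k$ is the same for its incoming edge. An absent edge gives $0$. Two vertices at the same position have different profiles, since only one of them has cell edges.

Use one channel for each of the $P=9^{d+1}$ possible profiles. In the channel $(\alpha,\beta)$, set

$$\boldsymbol D_k[0]=\alpha_k,\qquad\boldsymbol D_k[(S-1)\mathbf e_k]=-\beta_k,$$

and let all other entries vanish. For each vertex, the mask keeps the entry given by its position and its profile, and it keeps nothing else.

The masked atom $(k,t)$ is then the atom of the edge of type $k$ that starts at $t$. It is zero if there is no such edge, and activating it can only increase the cost. Thus (1) is the network problem.

Dividing both $\boldsymbol D$ and $\lambda=1$ by $\sqrt{2P}$ only rescales $z$, and ensures H 1. A cube of side $S$ contains at most $2^d$ cell vertices, so H 2 holds with $\xi=\kappa/\sqrt{2^{d+1}P}$.

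To avoid the mask, use instead one channel per vertex and one pattern per edge. The pattern of an edge $vv'$ of type $k$ carries the two entries of $a_{vv'}$, in channel $v$ at offset $0$ and in channel $v'$ at offset $(S-1)\mathbf e_k$. In channel $v$, the signal equals $x_v$ at the position of $v$ and is zero elsewhere.

Label the entry $(t,v)$ by the difference between $t$ and the position of $v$. Each shifted pattern meets only one label, so the cost splits over the labels. Label $0$ is the network problem. Every other label has zero signal and optimal cost $0$. The same normalization gives H 1 and H 2.

In both forms, the radius in (12) is multiplied by $S-1\ge S/2$.

**Step 5: parameters.** For $\kappa\ge C$, condition (11) holds with $N=1$.

If $d\le3$, take the largest $N$ for which it holds, so that $\sigma_{N+1}>(c_1\xi)^{2/3}$. We have $\sigma_{N+1}\le C\ell^{1-d/3}$ for $d\le2$, and $\sigma_{N+1}=2+\log_8\ell$ for $d=3$. Hence $\ell\ge c\Lambda_d(c\kappa)$. For $\epsilon\le c_2/16$, take the largest even $M\le\sqrt{c_2/\epsilon}$. Then (12) gives (a).

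If $d\ge4$, then $\sigma_N\le2$ for all $N$, so (11) holds for arbitrarily large $\ell$ once $\kappa\ge C$. Take $M=4$. The radius must exceed $3\ell(S-1)$, while $\Omega$ has side $9\ell(S-1)+1$. This gives (b). ∎
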